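# Exponential Communication Lower Bounds for Robust Markov Games with Reward Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information is needed to reach an equilibrium in robust multi-agent reinforcement learning (MARL), where each agent has an arbitrary compact set of possible rewards and faces its own adversarial nature. We consider two agents and one state, with rewards in $[-1,1]$ and each set known only to its owner. With $n$ actions per agent and $n$ large, we show that finding an $\varepsilon$-robust Nash equilibrium takes $(c/\varepsilon)^{n/2-O(1)}$ bits of randomized communication in the worst case, for every $\varepsilon$ below an absolute constant $c$. Without uncertainty, $O(n^2\log(1/\varepsilon))$ bits suffice. The lower bound holds even if every possible reward is additive across the agents' actions. It also holds for robust coarse correlated equilibria, when nature does not observe the correlation device. For additive rewards, we give a protocol with the matching exponent $n/2$. For general rewards, if one agent has $\lceil 1/\varepsilon\rceil$ actions and $\varepsilon\le c/n^2$, the exponent of $1/\varepsilon$ rises to $n-O(1)$, which matches exhaustive search. Our lower bounds extend to centralized algorithms that query each uncertainty set separately, with finite precision.

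## 1 Introduction

Agents that are trained on an inaccurate model need policies that tolerate its errors. Zhang et al. [1] formulated this requirement for MARL as a *robust Markov game*. At each state, every agent has a compact set of possible reward functions, and a separate nature player selects the member of that set that is worst for the agent. The set may couple the rewards of different joint actions in any way.

Two algorithms are proposed in [1]. The first is a Q-learning method, which converges under restrictive conditions and solves a robust stage game at every step. The second is an actor-critic method that avoids the stage games by updating the agents and their natures with gradients. It comes with no convergence guarantee. It is thus natural to ask whether these methods, or any others, can find a robust equilibrium from a moderate amount of information about the uncertainty sets. Without uncertainty this is easy for two agents, as one of them can send its reward table to the other.

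In this work, we show that the answer is negative, already with one state. The worst-case cost is exponential in the number of *actions*, even at constant accuracy and with unlimited computation.

**Contribution.** We establish three results for two-agent, one-state games. First, for $n$ actions per agent and all sufficiently small $\varepsilon$, we prove a lower bound of $(c/\varepsilon)^{n/2-O(1)}$ bits. It covers coarse correlated equilibria (CCE), and it uses only additive rewards, so that each individual model is solved by dominant strategies. Second, for general $\lceil1/\varepsilon\rceil\times n$ games with $\varepsilon\le c/n^2$, we prove a lower bound of $(c/(n^2\varepsilon))^{n-6}$ bits for robust Nash equilibria. Third, we give protocols which show that both exponents of $1/\varepsilon$ are correct up to an additive constant. To our knowledge, these are the first superpolynomial communication lower bounds for two-agent robust games.

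**Related Work.** Robust games were introduced in [2], and robust stochastic games in [3]. The closest hardness result is due to McMahan et al. [4], who showed that robust Nash equilibria are PPAD-hard in one-state games with a zero-sum nominal model. Their instances are $(s,a)$-rectangular, meaning that the reward entries vary independently, and such games are bimatrix games. At small constant accuracy, bimatrix games need $n^{2-o(1)}$ bits for a Nash equilibrium [8, 9], while $O(n^2)$ bits suffice, and a CCE takes only $\mathrm{polylog}(n)$ bits [9, Table 1]. Robust CCE have therefore become a common learning target, with polynomial sample bounds for two agents under $(s,a)$-rectangular total-variation uncertainty in the transitions [5, 6]. We show that for the uncertainty sets of [1], this relaxation does not remove the exponential cost.

Communication lower bounds limit all uncoupled learning dynamics [7]. For Brouwer fixed points in dimension $d$, bounds of the form $2^{\Omega(d)}$ are known for queries [10, 11] and for communication [8, 12, 13], and tight query bounds are known in fixed dimension [14]. Imitation games [15] transfer such bounds to concave games, for which even correlated equilibria were recently shown to be hard [16]. These reductions do not directly produce robust games, since a robust payoff must also be concave in the *opponent's* policy.

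We build on several of these works. Our starting point is the End-of-Line bound of Göös and Rubinstein [9]. The layered direction field comes from [10, 11], and the local reporting of one agent's input comes from [8]. Our upper bound adapts the classical approximation of convex bodies by polytopes [18]. What we add is the use of nature as a forecaster, through scoring rules [17], together with an embedding dense enough to determine the exponents.

## 2 Problem Formulation

### 2.1 Robust Markov Games with One State

Agent 1 has $m$ actions and agent 2 has $n$ actions. Their stationary policies are $p\in\Delta_m$ and $q\in\Delta_n$, where $\Delta_n$ is the probability simplex. Agent $i$ has a nonempty compact uncertainty set $\mathcal R^i\subseteq[-1,1]^{m\times n}$. For a distribution $\mu$ over joint actions, let

$$U^i(\mu):=\min_{R\in\mathcal R^i}\ \mathbb E_{(a^1,a^2)\sim\mu}\,R(a^1,a^2),\qquad U^i(p,q):=U^i(p\otimes q).$$

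With one state and discount factor $\gamma$, the robust value in [1] equals $U^i(p,q)/(1-\gamma)$. We measure accuracy per step, so $\gamma$ plays no further role.

**Definition 2.1.** A distribution $\mu$ with marginals $p,q$ is an *$\varepsilon$-robust CCE* if

$$U^1(\mu)\ge\max_{p'}U^1(p',q)-\varepsilon,\qquad U^2(\mu)\ge\max_{q'}U^2(p,q')-\varepsilon .$$

If $\mu=p\otimes q$, then $(p,q)$ is an *$\varepsilon$-robust Nash equilibrium* ($\varepsilon$-RNE).

An exact RNE always exists [1, Proposition 2.2]. As in [5, 6], nature responds to $\mu$ without observing the correlation device. Our results do not concern the different notion in which nature observes it.

**Definition 2.2.** A game is *additive* if every $R\in\mathcal R^1\cup\mathcal R^2$ has the form $R(a^1,a^2)=f_1(a^1)+f_2(a^2)$.

Under any fixed additive rewards, both agents have dominant strategies. The agents interact only because nature chooses $f_1$ and $f_2$ together. This differs from the tractable player-decomposable class of [4], where the worst-case penalty itself splits across the agents. In an additive game $U^i(\mu)=U^i(p,q)$, so

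$$\text{the marginals of an }\varepsilon\text{-robust CCE form an }\varepsilon\text{-RNE.}\tag{2.1}$$

### 2.2 Communication Model

Agent $i$ initially knows only $\mathcal R^i$. The agents share random bits, have unlimited computation, and exchange messages. A protocol *finds* an equilibrium if, on every input and with probability at least $2/3$, each agent ends up holding its own marginal of a common equilibrium. Its cost is the worst-case number of bits exchanged.

## 3 Main Results

Throughout, $c>0$, $C$ and $n_0$ denote suitable absolute constants.

### 3.1 Lower Bounds

**Theorem 3.1.** Let $m=n\ge n_0$ and $0<\varepsilon\le c$. Any protocol that finds an $\varepsilon$-robust CCE in all additive games with convex uncertainty sets has cost at least

$$(c/\varepsilon)^{(n-n_0)/2}.$$

In particular, the same bound holds for $\varepsilon$-RNE.

The idea is to let nature's choice include a forecast $z$ of the opponent's policy $y$, and to add the quadratic score

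$$S(z,y):=|z|^2-2\langle z,y\rangle=|z-y|^2-|y|^2\tag{3.1}$$

to the reward. For fixed $z$ this is affine in $y$, so it is a legitimate expected reward. Since nature minimizes, it forecasts accurately. We may then add a term of size $\delta^2$ that depends *arbitrarily* on $z$, and the forecast stays within $O(\delta)$ of $y$. Hence an uncertainty set can prescribe unrelated incentives at policies that are $O(\sqrt\varepsilon)$ apart, and there are roughly $\varepsilon^{-n/2}$ such policies.

With non-additive rewards, an agent that has more actions can make nature's loss linear in the forecast error. This doubles the exponent.

**Theorem 3.2.** Let $n\ge6$, $0<\varepsilon\le c/n^2$ and $m=\lceil1/\varepsilon\rceil$. Any protocol that finds an $\varepsilon$-RNE in all games with convex uncertainty sets has cost at least

$$\big(c/(n^2\varepsilon)\big)^{n-6}.$$

Both proofs are deferred to §B. They reduce from a search problem constructed in §A.

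### 3.2 Matching Protocols

**Theorem 3.3.** Let $m\ge n\ge2$ and $0<\varepsilon\le1/2$. A deterministic two-message protocol finds an $\varepsilon$-RNE at cost at most

1. $m\,(C/\varepsilon)^{n}\log(1/\varepsilon)$ in general games;
2. $m\,(C/\varepsilon)^{n/2}\log(1/\varepsilon)$ in additive games.

The proof can be found in §C. In the first protocol, agent 1 lists a best response to every policy on a grid. By Theorem 3.2, no interactive or randomized method improves on its exponent of $1/\varepsilon$ by more than an additive constant when $m=\lceil1/\varepsilon\rceil$.

## 4 Implications for Robust MARL

**Centralized training.** Consider a centralized algorithm that learns about the game through queries. Each query names one uncertainty set, and its answer consists of $b$ bits computed, possibly at random, from the query and that set. Examples are worst-case rewards, robust policy gradients, projections of nature's policy onto the set, and noisy reward samples. Any implementation of the methods of [1] that accesses the sets in this way is covered.

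**Corollary 4.1.** In the setting of Theorem 3.1 or 3.2, such an algorithm needs at least $1/b$ times the stated bound in queries.

*Proof.* Both agents run the algorithm with their shared random bits, and the owner of the queried set announces each answer. $\square$

**Ignoring the uncertainty.** Suppose that each $\mathcal R^i$ lies within entrywise distance $\rho$ of a nominal reward. Then $U^i$ is within $\rho$ of the nominal payoff, so any nominal Nash equilibrium is a $2\rho$-RNE. In the worst case, subexponential communication improves this guarantee by at most a constant factor.

**Corollary 4.2.** For $n\ge n_0$ and every $\rho\in(0,1]$, finding a $(c\rho/4)$-robust CCE in $n\times n$ games with $\mathcal R^i\subseteq[-\rho,\rho]^{n\times n}$ takes at least $2^{n-n_0}$ bits.

*Proof.* Apply Theorem 3.1 with $\varepsilon=c/4$ and multiply all rewards by $\rho$. $\square$

**Zero-sum models.** The convergence theorem of [1] imposes a global-optimum or saddle-point condition on the robust stage games. One might hope that it is enough for every individual model to have a saddle point. For algorithms that rely on nature's best responses, this gives no efficient guarantee.

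**Corollary 4.3.** Let $n\ge n_0$ and $0<\varepsilon\le c/3$. Consider additive $n\times n$ games with $\mathcal R^2=-\mathcal R^1$. Suppose that a query specifies $(i,\mu)$ and returns a $b$-bit rounding of a reward that attains $U^i(\mu)$. Then finding an $\varepsilon$-robust CCE takes at least $(c/(3\varepsilon))^{(n-n_0)/2}/b$ queries.

*Proof.* Given a game from Theorem 3.1, let $\mathcal R$ be the convex hull of $(\mathcal R^1-2)/3$ and $(2-\mathcal R^2)/3$. Give the agents the sets $\mathcal R$ and $-\mathcal R$. The worst-case rewards of agent $i$ then lie in $(\mathcal R^i-2)/3$, and its robust payoff is $(U^i-2)/3$. Each query can thus be answered from one of the original sets, and Corollary 4.1 applies at accuracy $3\varepsilon$. $\square$

## 5 Concluding Remarks

We have shown that general reward uncertainty raises the communication cost of a two-agent equilibrium from polynomial to exponential in the number of actions. The hard uncertainty sets have no short descriptions, which is unavoidable, since a short description could be sent. Efficient guarantees for robust MARL must therefore use more structure than compactness and convexity. We have determined the exponent of $1/\varepsilon$, up to an additive constant, for additive $n\times n$ games and for general $\lceil1/\varepsilon\rceil\times n$ games. For general $n\times n$ games, our results place it between $n/2-O(1)$ and $n$, and its exact value remains open.

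# Supplementary Material

## A A Hard Search Problem on the Cube

Let $Z=[-1,1]^{d+2}$. Set $\omega_j=1/d$ for $j\le d$ and $\omega_{d+1}=\omega_{d+2}=1$, and define

$$\langle y,z\rangle:=\sum_j\omega_jy_jz_j,\qquad |z|:=\langle z,z\rangle^{1/2}.$$

Distances in $Z$ refer to this norm. The symbols $\cdot$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ keep their unweighted meanings.

**Proposition A.1.** There are absolute constants $k\in\mathbb N$ and $c_0\in(0,1/100)$ such that the following holds for all $d\ge3$ and $0<\delta\le c_0$. There are families of maps

$$M_\alpha:Z\to\{\pm1\}^k,\qquad v_\beta:Z\times\{\pm1\}^k\to\mathbb R^{d+2},$$

with $|v_\beta|=1$ and $\|\delta v_\beta\|_\infty\le1$ everywhere, that have the property below.

Call $y\in Z$ *movable* for $(\alpha,\beta)$ if there are a set $J\subseteq[k]$ and a vector $w$, with $|w|\le2$ and $y+\delta w\in Z$, such that every $z\in Z$ with $|z-y|\le30\delta$ satisfies

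* **(i)** $M_\alpha(z)_J=M_\alpha(y)_J$;
* **(ii)** $\langle w,v_\beta(z,\sigma)\rangle\ge1/4$ whenever $\sigma_J=M_\alpha(y)_J$.

Suppose that agent 1 holds $\alpha$ and agent 2 holds $\beta$. Then any protocol that leaves agent 2 with a non-movable point, with probability at least $2/3$ on every input, has cost at least $(c_0/\delta)^{d-3}$.

We use the following published result, whose lifting step is from [19].

**Theorem A.2** ([9, Lemmas 3 and 4]). There are a finite alphabet $\Sigma$, a function $g:\Sigma^2\to\{0,1\}$, and, for every large $N$, a directed graph $H$ with at most $N$ vertices, degree bounded by an absolute constant, and a special vertex $1$, such that the following problem has randomized communication complexity at least $N/(\log N)^{O(1)}$. The agents hold $\alpha,\beta\in\Sigma^{E(H)}$, respectively, and an edge $e$ is *present* if $g(\alpha_e,\beta_e)=1$. They must find a *solution*. Vertex $1$ is a solution if its (in-degree, out-degree) in the present subgraph is not $(0,1)$. Any other vertex is a solution if this pair is neither $(1,1)$ nor $(0,0)$.

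The formulation in [9] does not exclude the pair $(0,0)$. Excluding it can only make the problem harder.

*Proof of Proposition A.1.* Let $L$ be a large absolute integer, and put

$$\eta=1/L,\qquad h=30L\delta,$$

so that $\eta h=30\delta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $L$, $d$ or $\delta$. We choose $c_0$ after $L$, small enough that $h\le\eta^2$. Take $H$ from Theorem A.2 with $N=\lfloor(c_1/\delta)^{d-2}\rfloor$, where $c_1>0$ depends only on $L$ and is fixed below.

**Step 1: Embedding the graph.** Replace each edge of $H$ by a directed path of $4L$ edges, all of which inherit its symbols. Add a directed *entry path* of $L$ edges from a new vertex $o$ to vertex $1$, and declare these edges always present. The resulting graph $H'$ has bounded degree, and as an undirected graph it is simple and triangle-free. Every vertex other than $o$ and the solutions has present degrees $(0,0)$ or $(1,1)$.

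Let $\varphi$ be the following unit-speed curve in the plane of the last two coordinates. It starts at the origin and follows the lower semicircle centered at $(1/4,0)$ to the point $(1/2,0)$. It then runs counterclockwise around the circle of radius $1/2$ centered at the origin. The derivative $\varphi'$ is $4$-Lipschitz, and $\langle\varphi',\varphi\rangle\ge0$. Put $\varphi_j=\varphi(j\pi/(4L))$, so that $\varphi_L=\varphi_{5L}=(1/2,0)$.

Give the $j$-th vertex of the entry path the planar position $\varphi_j$, for $0\le j\le L$. Give the $j$-th vertex of each subdivided edge the planar position $\varphi_{L+j}$, for $0\le j\le4L$. Draw the first $d$ coordinates of each vertex independently and uniformly from $[-\eta^2,\eta^2]^d$, except that $o$ is placed at $0$. Edges become straight segments, and $\tau_e$ denotes the unit direction of edge $e$.

Each edge has length $\Theta(\eta)$. For each point $x\in e$, there is a parameter $t$ in the corresponding arc with $x=\varphi(t)+O(\eta^2)$ and $\tau_e=\varphi'(t)+O(\eta)$. This gives three properties.

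* **(E1)** $\|x\|_\infty\le1/2$ for $x\in e$, and $\|\tau_e\|_\infty\le1$. Directions of consecutive edges differ by $O(\eta)$.
* **(E2)** Every edge except the one leaving $o$ is at distance $\Omega(\eta)$ from $0$.
* **(E3)** $\langle\tau_e,x\rangle\ge-O(\eta)|x|$ for $x\in e$.

Property (E3) is immediate on the edge leaving $o$. On the other edges, $\langle\tau_e,x\rangle\ge\langle\varphi'(t),\varphi(t)\rangle-O(\eta^2)-O(\eta)|x|$, and (E2) applies.

We next show that the random coordinates can be fixed so that

* **(E4)** edges with no common vertex are at distance more than $10h$.

Take two such edges $e,e'$, named so that $o\notin e$. Place on each at most $2/h$ equally spaced points, with parameter spacing at most $h$. If the edges come within $10h$, then two of these points come within $11h$. Fix such a pair of points. One endpoint of $e$ has weight at least $1/2$ in its point. Given all other vertices, the random part of that endpoint must lie in a specified ball of radius $22h$.

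A ball of radius $r$ in the first $d$ coordinates has volume at most $(5r)^d$. Hence the two edges violate (E4) with probability at most $4h^{-2}(55L^2h)^d$. This event shares a vertex with $O(LN)$ other such events. For small enough $c_1$, the product of these two quantities is at most $1/4$. Under this condition, the Lovász local lemma [20] states that with positive probability none of the events occurs. We fix such an embedding, which is independent of $\alpha$ and $\beta$.

**Step 2: Defining the maps.** Let $\Gamma$ be the union of the present edges. For $z\in Z$, take the nearest present edge, breaking ties by a fixed order. Let $\hat z$ be its point nearest to $z$, let $\tau(z)$ be its direction, and put $r(z)=|\hat z-z|$. Since $0\in\Gamma$, we have $r(z)\le|z|$. Define

$$v(z)=\begin{cases}
\tau(z) & \text{if } r(z)\le h & \text{(type 1)},\\
(\hat z-z)/r(z) & \text{if } h<r(z)\le2h & \text{(type 2)},\\
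-\tau(z) & \text{if } 2h<r(z)\le3h\text{ and }|z|>4h & \text{(type 3)},\\
-z/|z| & \text{otherwise} & \text{(type 4)}.
\end{cases}$$

This is a unit vector with $\|\delta v(z)\|_\infty\le1$. It depends only on $z$ and on which edges within $3h$ of $z$ are present.

Color the edges of $H'$ with a constant number of colors, so that edges sharing a vertex have different colors. By (E4), the edges within $5h$ of any point have distinct colors. The string $M_\alpha(z)$ has one block for each color. The block encodes $\alpha_e$ if a non-entry edge $e$ of that color lies within $5h$ of $z$, and it is a fixed string otherwise. The total length $k$ is an absolute constant.

To define $v_\beta(z,\sigma)$, read from $\sigma$ a symbol for every non-entry edge within $3h$ of $z$, treating invalid blocks as a fixed symbol. Use these symbols and $\beta$ to decide which edges are present, and apply the formula for $v(z)$.

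Given $y$, let $J$ consist of the blocks of the edges within $4h$ of $y$, and let

$$W=\{z\in Z:|z-y|\le\eta h\}.$$

Let $z\in W$. Every edge within $4h$ of $y$ is within $5h$ of $z$, which gives (i). Every edge within $3h$ of $z$ is within $4h$ of $y$, so $v_\beta(z,\sigma)=v(z)$ whenever $\sigma_J=M_\alpha(y)_J$.

**Step 3: Points away from solutions are movable.** Suppose that no edge within $4h$ of $y$ is incident to a solution. We construct $w$.

If all points of $W$ have type 4, then $|y|>2h$ and $v(z)=-y/|y|+O(\eta)$ on $W$. In this case $w=-y/|y|$ works.

Otherwise $r(y)\le(3+\eta)h$, and $\hat z$ is within $4h$ of $y$ for every $z\in W$. By (E4), the present edges within $4h$ of $y$ pairwise share a vertex. As $H'$ is triangle-free, they all share one vertex, and it is not a solution. They therefore form a directed path of one or two edges. Writing $\tau=\tau(y)$, we get $\tau(z)=\tau+O(\eta)$ on $W$ from (E1).

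From $\hat z$ one can move forward along $\Gamma$ in a direction $\tau+O(\eta)$. Unless $\hat z=0$, one can also move backward in a direction $-\tau+O(\eta)$. Neither move brings $\hat z$ closer to $z$, so for all $z\in W$,

$$\langle\hat z-z,\tau\rangle\ge-O(\eta h),\qquad\text{and}\qquad \langle\hat z-z,\tau\rangle\le O(\eta h)\ \text{ if }\hat z\ne0.\tag{A.1}$$

Let $z_1,z_2\in W$, with $\hat z_2$ strictly ahead of $\hat z_1$ on this path. Then $\hat z_2\ne0$, and (A.1) gives

$$|\hat z_2-\hat z_1|\le2\langle\hat z_2-\hat z_1,\tau\rangle=2\big\langle(\hat z_2-z_2)+(z_2-z_1)-(\hat z_1-z_1),\tau\big\rangle\le O(\eta h).$$

For the types that occur in $W$, define the unit vectors

$$t_1=\tau,\qquad t_2=\frac{\hat y-y}{r(y)},\qquad t_3=-\tau,\qquad t_4=-\frac y{|y|}.$$

If type 2 occurs then $r(y)\ge h/2$, and if type 4 occurs then $|y|\ge h$. Hence $v(z)=t_j+O(\eta)$ for every $z\in W$ of type $j$.

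Since $r$ varies by at most $2\eta h$ on $W$, type 1 can occur together with type 2 only. Thus at most three types occur. We claim that $\langle t_i,t_j\rangle\ge-O(\eta)$ for any two of them.

* *Types 1 and 2.* This is the first part of (A.1).
* *Types 2 and 3.* Type 3 forces $|y|>(4-\eta)h>r(y)$, so $\hat y\ne0$. The second part of (A.1) applies.
* *Types 3 and 4.* Again $\hat y\ne0$, and $\langle t_3,t_4\rangle=(\langle\tau,\hat y\rangle-\langle\tau,\hat y-y\rangle)/|y|$. Use (E3), (A.1), $|\hat y|\le2|y|$ and $|y|\ge h$.
* *Types 2 and 4.* Here $r\le3h$ on $W$, so a point of type 4 has norm at most $4h$. Hence $|\hat y|\le7h$, and by (E2) the point $\hat y$ lies on the edge leaving $o$. It is then the projection of $y$ onto a segment containing $0$, which gives $\langle\hat y-y,-y\rangle\ge0$.

Put $w_j=t_j$ for $j\in\{2,4\}$, and $w_j=t_j+2(\hat y-y)$ for $j\in\{1,3\}$. Then $w_j=t_j+O(\eta)$. The point $y+\delta w_j$ lies on the segment from $y$ to $\hat y$ if $j=2$, to $0$ if $j=4$, and to $\hat y+t_j/2$ if $j\in\{1,3\}$. By (E1), it lies in $Z$.

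Let $w$ be the average of $w_j$ over the types that occur. Then $y+\delta w\in Z$ and $|w|\le2$. For $L$ large enough,

$$\langle w,v(z)\rangle\ge\tfrac13-O(\eta)\ge\tfrac14\qquad\text{for all }z\in W.$$

Thus $y$ is movable.

**Step 4: Counting bits.** By Step 3, a non-movable point $y$ is within $4h$ of an edge incident to a solution. The edges within $4h$ of $y$ pairwise share a vertex, so they touch at most one vertex of the original graph $H$. Agent 2 can therefore identify the solution and announce it with $O(\log N)$ bits. By Theorem A.2, the protocol costs at least $N/(\log N)^{O(1)}-O(\log N)$. Since $\log N\le d\log(c_1/\delta)$, this is at least $(c_0/\delta)^{d-3}$ for all $d\ge3$ and $\delta\le c_0$, once $c_0$ is small enough. $\square$

## B Proofs of the Lower Bounds

### B.1 Restricting the Policies

We first show that nature can confine each agent to a given convex set of policies.

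**Lemma B.1.** Let $X\subseteq\Delta_m$ and $Y\subseteq\Delta_n$ be nonempty, compact and convex. For $i=1,2$, let $F^i(p,q)=\inf_{R\in\mathcal F^i}p^\top Rq$, where $\emptyset\ne\mathcal F^i\subseteq[-B,B]^{m\times n}$. There are compact convex sets $\mathcal R^i\subseteq[-1,1]^{m\times n}$, each determined by $\mathcal F^i$, $X$, $Y$ and $B$, with the following property. If $(p,q)$ is an $\varepsilon$-RNE, and $\bar p\in X$ and $\bar q\in Y$ are nearest points to $p$ and $q$ in $\ell_1$, then $(\bar p,\bar q)$ is a $15B\varepsilon$-Nash equilibrium of $(F^1,F^2)$ on $X\times Y$. If both families are additive, so is the robust game.

*Proof.* We have

$$\mathrm{dist}_1(p,X)=\max_{\|\theta\|_\infty\le1}\Big(\theta\cdot p-\max_{p'\in X}\theta\cdot p'\Big).$$

On the simplex, this is a maximum of linear functions of $p$ with coefficients in $[-2,2]$. Hence

$$U^1=\frac{F^1-2B\,\mathrm{dist}_1(p,X)}{5B},\qquad U^2=\frac{F^2-2B\,\mathrm{dist}_1(q,Y)}{5B}$$

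are infima over families of matrices with entries in $[-1,1]$. Let $\mathcal R^1,\mathcal R^2$ be the closed convex hulls of these families. This preserves both the infima and additivity.

Each $F^i$ is $B$-Lipschitz in $\ell_1$ in each argument. Deviating from $p$ to $\bar p$ gains at least $\|p-\bar p\|_1/5$, so $\|p-\bar p\|_1\le5\varepsilon$. Likewise $\|q-\bar q\|_1\le5\varepsilon$. For any $p'\in X$,

$$\begin{aligned}F^1(p',\bar q)&\le F^1(p',q)+5B\varepsilon\le F^1(p,q)-2B\|p-\bar p\|_1+10B\varepsilon\\&\le F^1(\bar p,q)+10B\varepsilon\le F^1(\bar p,\bar q)+15B\varepsilon.\end{aligned}$$

The argument for agent 2 is the same. $\square$

We encode cubes by policies as follows. Given positive weights $\omega_1,\dots,\omega_\ell$ with sum $\bar\omega$, represent $y\in[-1,1]^\ell$ by the policy that plays action $j\le\ell$ with probability $\omega_j(1+y_j)/(2\bar\omega)$. One further action receives the remaining mass, and any other actions receive none. Under this encoding,

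$$\sum_j\omega_j\theta_jy_j\ \text{ is the expectation of a reward bounded by }3\bar\omega\|\theta\|_\infty.\tag{B.1}$$

### B.2 Proof of Theorem 3.1

Put $n_0=k+6$ and $d=n-k-3$. Agent 2 chooses $y\in Z$. Agent 1 chooses $(x,\xi)\in Z\times[-1,1]^k$, where the coordinates of $\xi$ have weight one. Both choices can be encoded with $n$ actions. With $S$ as in (3.1) and the maps of Proposition A.1, define

$$F^1=-|x-y|^2+\inf_{z\in Z}\Big[S(z,y)+\frac{\delta^2}k\,\xi\cdot M_\alpha(z)\Big],$$

$$F^2=\inf_{z\in Z,\ \sigma\in\{\pm1\}^k}\Big[S(z,x)-\sigma\cdot\xi+\delta\,\langle y-x,v_\beta(z,\sigma)\rangle\Big].$$

Note that $-|x-y|^2=\min_{\theta\in2Z}S(\theta,x-y)$. Thus both payoffs are infima of affine functions of $(x,\xi,y)$. By (B.1) and $\|\delta v_\beta\|_\infty\le1$, these functions correspond to additive rewards bounded by an absolute constant $B$. The first family depends only on $\alpha$, and the second only on $\beta$.

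Set $\delta^2=120kB\varepsilon$, and apply Lemma B.1. By (2.1), an $\varepsilon$-robust CCE of the resulting game yields a $\delta^2/(8k)$-Nash equilibrium $(x,\xi,y)$ of $(F^1,F^2)$. Agent 2 can compute $y$ from its own marginal. Suppose, for a contradiction, that $y$ is movable with witnesses $J$ and $w$. Write $M=M_\alpha(y)$.

*Agent 1 reports correctly.* The deviation to $x=y$ shows that $|x-y|\le\delta$. In the infimum defining $F^1$, any $z$ with $|z-y|>2\delta$ gives a larger value than $z=y$, whatever $\xi$ is. On the remaining points, (i) holds. For $j\in J$, changing $\xi_j$ to $M_j$ therefore gains exactly $(\delta^2/k)(1-\xi_jM_j)$. Hence

$$\xi_jM_j\ge1/2\qquad\text{for all }j\in J.\tag{B.2}$$

*Agent 2 gains by moving.* Evaluate $F^2$ at $y'\in\{y,y+\delta w\}$. Since $|y'-x|\le3\delta$, the last term in the bracket has absolute value at most $3\delta^2$. If $\sigma_j\ne M_j$ for some $j\in J$, then flipping $\sigma_j$ lowers the middle term by at least $1>6\delta^2$. If $|z-x|>3\delta$, then replacing $z$ by $x$ lowers the first term by more than $9\delta^2$.

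Both infima may thus be restricted to the pairs with $\sigma_J=M_J$ and $|z-x|\le3\delta$. These pairs have $|z-y|\le4\delta$. By (ii), moving from $y$ to $y+\delta w$ raises each of their values by at least $\delta^2/4$. This exceeds $\delta^2/(8k)$, a contradiction.

So $y$ is not movable. Take $c\le c_0^2/(120kB)$, which ensures $\delta\le c_0$. Proposition A.1 then gives a cost of at least $(c_0/\delta)^{d-3}\ge(c/\varepsilon)^{(n-n_0)/2}$. $\square$

### B.3 Proof of Theorem 3.2

Put $d=n-3$, and let agent 2 choose $y\in Z$ as before. Let $T\subset[-1,1]$ be a grid that contains $\pm1$, has spacing at most $\delta/n$, and has at most $3n/\delta$ points.

Agent 1 chooses distributions $x_1,\dots,x_{d+2}$ on $T$ and a vector $\xi\in[-1,1]^k$. It plays action $(j,t)$ with probability $x_j(t)/(2(d+2))$. It has $k$ further actions with probabilities $(1+\xi_j)/(4k)$, and one more for the remaining mass. Define

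$$D(x,z):=\sum_{j}\sum_{t\in T}x_j(t)\,|t-z_j|,$$

$$F^1=-2D(x,y)+\inf_{z\in Z}\Big[D(x,z)+\frac\delta k\,\xi\cdot M_\alpha(z)\Big],$$

$$F^2=\inf_{z\in Z,\ \sigma\in\{\pm1\}^k}\Big[2D(x,z)-\sigma\cdot\xi+\langle y-z,v_\beta(z,\sigma)\rangle\Big].$$

We check the hypothesis of Lemma B.1. For fixed $z$, the function $D(x,z)$ is linear in agent 1's policy, with coefficients $O(n)$. Also,

$$-D(x,y)=\min_{\|\theta\|_\infty\le1}\sum_{j,t}\theta_{jt}\,x_j(t)(t-y_j)$$

is a minimum of bilinear forms in the two policies, with entries $O(n^2)$. Finally, $|v_\beta|=1$ implies $\|v_\beta\|_\infty\le\sqrt d$. Hence the lemma applies with $B=C_1n^2$, for an absolute constant $C_1\ge1$.

Set $\delta=120kB\varepsilon$. For small enough $c$, we have $\delta\le c_0$, and agent 1 uses at most $3n^2/\delta+k+1\le m$ actions. An $\varepsilon$-RNE yields a $\delta/(8k)$-Nash equilibrium $(x,\xi,y)$ of $(F^1,F^2)$, with $y$ known to agent 2. Suppose again that $y$ is movable, and write $M=M_\alpha(y)$.

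*Agent 1 reports correctly.* Taking $z=y$ shows that $F^1\le-D(x,y)+\delta$. Point masses at the grid points nearest to the coordinates of $y$ have $D\le\delta$, so they earn at least $-3\delta$. Hence $D(x,y)\le5\delta$. By the triangle inequality,

$$D(x,z)\ge\|z-y\|_1-5\delta\ge|z-y|-5\delta.\tag{B.3}$$

The bracket in $F^1$ is at most $6\delta$ at $z=y$, and it exceeds $6\delta$ when $|z-y|>12\delta$, whatever $\xi$ is. By (i), changing $\xi_j$ to $M_j$ for $j\in J$ gains $(\delta/k)(1-\xi_jM_j)$. So (B.2) holds here as well.

*Agent 2 gains by moving.* Fix $y'\in\{y,y+\delta w\}$ and $\sigma$. The quantity $2D(x,z)+\langle y'-z,v_\beta(z,\sigma)\rangle$ is at most $12\delta$ at $z=y$. By (B.3), it is at least $|z-y|-12\delta$ for every $z$. We may thus restrict both infima to $|z-y|\le24\delta$.

There, the inner product has absolute value at most $26\delta$. Since $52\delta<1$, (B.2) lets us further restrict to $\sigma_J=M_J$. By (ii), moving to $y+\delta w$ gains at least $\delta/4$, a contradiction.

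Proposition A.1 now gives a cost of at least $(c_0/\delta)^{n-6}\ge(c/(n^2\varepsilon))^{n-6}$. $\square$

## C Proof of Theorem 3.3

Put $\kappa=\varepsilon/7$ and $V(q)=\max_pU^1(p,q)$. Each $U^i$ is concave and $1$-Lipschitz in $\ell_1$ in each argument separately.

For $K\ge1$, the number of integer vectors in $\mathbb Z^\ell$ with $\ell_1$-norm at most $K\ell$ is at most

$$2^\ell\binom{\lfloor K\ell\rfloor+\ell}{\ell}\le(11K)^\ell.\tag{C.1}$$

In particular, the policies whose entries are multiples of $1/\lceil\ell/\kappa\rceil$ form a $\kappa$-net of $\Delta_\ell$ in $\ell_1$, of size $(O(1)/\kappa)^\ell$. A policy can thus be sent to accuracy $\kappa$ with $O(\ell\log(1/\kappa))$ bits.

In both protocols, agent 1 describes a correspondence $\Phi$ from $\Delta_n$ to $\Delta_m$. It has nonempty convex values and a closed graph, and every $p\in\Phi(q)$ satisfies $U^1(p,q)\ge V(q)-6\kappa$. By Kakutani's theorem, there is a pair $(p,q)$ such that $p\in\Phi(q)$ and $q$ is a best response to $p$. Agent 2 selects such a pair, keeps $q$, and sends $p$ to accuracy $\kappa$. The result is a $7\kappa$-RNE. It remains to construct $\Phi$.

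**General games.** For each $q_j$ in a $\kappa$-net of $\Delta_n$, agent 1 sends a policy $p_j$ within $\kappa$ of a best response to $q_j$. Let

$$\Phi(q)=\mathrm{conv}\{p_j:\|q_j-q\|_1\le\kappa\}.$$

Each of these $p_j$ satisfies $U^1(p_j,q)\ge V(q)-3\kappa$, and by concavity so does every point of $\Phi(q)$. This proves the first bound.

**Additive games.** For $\theta\in[-1,1]^n$, let $q(\theta)$ maximize $V(q)-\theta\cdot q$. Partition $\mathbb R^n$ into grid cubes of side $2\sqrt\kappa$. The vectors $\theta-nq(\theta)$ have $\ell_1$-norm at most $2n$, so by (C.1) they meet at most $(O(1)/\kappa)^{n/2}$ cubes. Choose one representative $\theta_j$ for each such cube. Put $q_j=q(\theta_j)$, and let $p_j$ be a best response to $q_j$.

Suppose that $\theta$ is represented by $\theta_j$. By the optimality of $q_j$ and the inequality $u\cdot u'\le\|u+u'\|_2^2/4$,

$$\begin{aligned}\big[V(q(\theta))-\theta\cdot q(\theta)\big]-\big[V(q_j)-\theta\cdot q_j\big]&\le(\theta-\theta_j)\cdot(q_j-q(\theta))\\&\le\frac1{4n}\big\|(\theta-nq(\theta))-(\theta_j-nq_j)\big\|_2^2\le\kappa.\end{aligned}$$

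Hence $\max_j[V(q_j)+\theta\cdot(q-q_j)]\ge V(q)-\kappa$ for every $q\in\Delta_n$ and every $\theta\in[-1,1]^n$. For a probability vector $\lambda$ on the representatives, define

$$G(\lambda,q)=\sum_j\lambda_jV(q_j)-\Big\|q-\sum_j\lambda_jq_j\Big\|_1 .$$

The minimax theorem, applied to $\lambda$ and $\theta$, gives $\max_\lambda G(\lambda,q)\ge V(q)-\kappa$.

In an additive game, $U^1$ is a minimum of affine functions of $(p,q)$, so it is *jointly* concave. Together with the Lipschitz bound, this gives

$$U^1\Big(\sum_j\lambda_jp_j,\ q\Big)\ge G(\lambda,q).$$

Agent 1 sends every triple $(p_j,q_j,V(q_j))$ to accuracy $\kappa$. Let $\tilde p_j$ be the rounded policies, and let $\tilde G$ be $G$ computed from the rounded data, so that $|\tilde G-G|\le2\kappa$. Define

$$\Phi(q)=\Big\{\sum_j\lambda_j\tilde p_j:\ \lambda\text{ maximizes }\tilde G(\cdot,q)\Big\}.$$

Since $\tilde G$ is continuous, and concave in $\lambda$, this correspondence has nonempty convex values and a closed graph. A maximizer $\lambda$ satisfies $G(\lambda,q)\ge V(q)-5\kappa$, so every $p\in\Phi(q)$ satisfies $U^1(p,q)\ge V(q)-6\kappa$. Each triple costs $O(m\log(1/\varepsilon))$ bits, which proves the second bound. $\square$
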